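\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\rel}{\operatorname{rel}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}

\title{Rank versus norm in the eigenvalue modification\\ of symplectic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saltenberger moves a pair of eigenvalues of a complex symplectic matrix by a symplectic update of rank two. The update retains the eigenvalue condition numbers, and its norm grows linearly with the condition number $\kappa$ of the pair. We study how far its rank and norm can be reduced. Any $m$ pairs consisting of $2m$ distinct eigenvalues can be moved to arbitrary nonzero targets by one symplectic update of rank one, whose relative size is bounded in terms of the old and new eigenvalues alone. This bound is optimal up to a factor depending only on $m$. For rank two we obtain a bound with the absolute constant $\pi/2$. If a moved pair has to retain its condition number, the least norm of an update of rank at most $k\ge2$ has the exact order $\kappa^{1/k}$. This holds whenever the matrix has bounded norm, the pair is simple and well separated, and the target stays away from $0$, $\infty$, $\pm1$ and the pseudospectrum. If all condition numbers have to be retained, examples show that no rank improves on the order $\kappa$.
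\end{abstract}

\section{Introduction}\label{sec:intro}

The theorems of Brauer \cite{brauer} and Rado (see \cite{perfect}) change $m$ eigenvalues of a matrix by an update of rank $m$ and leave the other eigenvalues in place. For a \emph{symplectic} matrix $S\in\MM_{2n}(\CC)$, that is,
\[
S^TJS=J,\qquad J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},
\]
the eigenvalues form pairs $\lambda_j,\lambda_j^{-1}$, $j=1,\dots,n$, and an update that preserves the structure has to move both members of a pair. Given nonzero targets $\mu_1,\dots,\mu_m$, we call $\hat S$ a \emph{modification} of $S$ if it is symplectic and its eigenvalues are those of $S$ with $\lambda_j^{\pm1}$ replaced by $\mu_j^{\pm1}$ for $j\le m$. By the \emph{rank} of the modification we mean $\rank(\hat S-S)$.

Saltenberger determined the modifications of one pair that arise from Rado's theorem. For a simple eigenvalue, one of them has the following properties \cite[Thms.~3, 5, 9]{salt}. Here $P_\lambda$ denotes the spectral projector.

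\begin{theorem}[Saltenberger]\label{thm:salt}
Let $\lambda$ be a simple eigenvalue of the symplectic matrix $S$ with condition number $\kappa$, and let $\mu\notin\sigma(S)\cup\{0,\pm1\}$. Then
\begin{equation}\label{eq:S1}
\hat S_1=S+(\mu-\lambda)P_\lambda+(\mu^{-1}-\lambda^{-1})P_{1/\lambda}
\end{equation}
is a modification of rank two. It retains the eigenvectors of $S$ and the condition numbers of all simple eigenvalues, and
\[
\frac{\|\hat S_1-S\|_F}{\|S\|_F}\le 2\kappa\,\frac{|\lambda-\mu|}{|\lambda|}\sqrt{1+\frac{|\lambda|^2}{|\mu|^2}} .
\]
\end{theorem}

Repeating this for $m$ pairs gives an update of rank $2m$ and a bound that involves $m$ condition numbers, each of which may be arbitrarily large. This work addresses the following question:
\begin{itemize}
\item[] \emph{How small can a modification of rank at most $k$ be, and how much of the factor $\kappa$ in Theorem~\ref{thm:salt} is the price of retaining condition numbers?}
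\end{itemize}

The algebraic side of low-rank updates has been studied in detail. The spectra that an unstructured update of given rank can produce are described in \cite{krupnik,merzel}. The generic Jordan structure after a symplectic update was found in \cite{mmrr} for rank one and recently in \cite{mehl} for all ranks. Structured updates of Rado's type in Jordan and Lie algebras are constructed in \cite{ganai}. In pole assignment, where the range of the update is prescribed, norm bounds depend on controllability and on eigenvector conditioning, see \cite{knv}. Rescaling the diagonal of a Schur form, an idea familiar from \cite{varga}, avoids condition numbers, but the rank then grows with the number of eigenvalues moved. We are not aware of earlier bounds free of condition numbers for moving many pairs with fixed rank, or of lower bounds like those in Section~\ref{sec:price}.

In Section~\ref{sec:one} we show that rank \emph{one} suffices for any number $m$ of pairs, provided their $2m$ eigenvalues are distinct. The relative size of the update is bounded independently of $n$, of $\|S\|$ and of all condition numbers. Diagonal matrices are the worst case up to a factor depending only on $m$. In Section~\ref{sec:many} we give a bound for even ranks whose constant is $\pi/2$ for all $m$. An example shows that its dependence on the rank is optimal for small moves.

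In Section~\ref{sec:price} we return to one simple pair. We assume that $\|S\|$ is bounded, that the pair is well separated, and that $\mu$ stays away from $0$, $\infty$, $\pm1$ and the pseudospectrum, see \eqref{eq:H}. Up to constants that depend only on $k$ and on the bounds in \eqref{eq:H}, the least value of $\|\hat S-S\|$ is then as follows.
\begin{center}
\begin{tabular}{lll}
to be retained & rank at most & least norm\\\hline
condition number of the pair & $k\ge2$ & $\kappa^{1/k}$, for every $S$\\
eigenvectors of the pair & $2$ & $\kappa$, for every $S$\\
 & $k\ge7$ & between $\kappa^{1/k}$ and $\kappa^{1/(k-6)}$\\
 & unrestricted & bounded\\
all condition numbers & unrestricted & $\kappa$, for suitable $S$
\end{tabular}
\end{center}
Section~\ref{sec:pencils} carries the results of Sections~\ref{sec:one} and~\ref{sec:many} over to matrix pencils.

\subsection{Notation}
All matrices are complex. The superscripts $^T$ and $^H$ denote the transpose and the conjugate transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. We put $v^\flat=v^TJ$, $\omega(v,w)=v^\flat w$ and $M^\star=J^TM^TJ$. Thus $\omega(Mv,w)=\omega(v,M^\star w)$ and $(vw^\flat)^\star=-wv^\flat$. For symplectic $S$ we have $S^\star=S^{-1}$ and $\|S^{-1}\|=\|S\|$. If $N^\star=-N$ and $N^2=0$, then $I+N$ is symplectic. The \emph{relative size} of a modification is
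\[
\rel(\hat S)=\|\hat SS^{-1}-I\|.
\]
It bounds $\|\hat S-S\|/\|S\|$ in both the spectral and the Frobenius norm. If $\lambda$ is simple and $x_1,x_2$ are eigenvectors for $\lambda,\lambda^{-1}$, then by \cite[Sec.~3]{salt}
\begin{equation}\label{eq:kappa}
\kappa(S,\lambda)=\|P_\lambda\|=\frac{\|x_1\|\,\|x_2\|}{|\omega(x_1,x_2)|}.
\end{equation}

\section{Symplectic Modifications of Rank One}\label{sec:one}

We will work with the standard symplectic version of the Schur form.

\begin{lemma}\label{lem:schur}
Let $S$ be symplectic with eigenvalues $\nu_1^{\pm1},\dots,\nu_n^{\pm1}$, listed in any order. There is an orthonormal basis $f_1,\dots,f_n,f_{-n},\dots,f_{-1}$ with $f_{-j}=J^T\bar f_j$ for $j>0$ in which $S$ is upper triangular with diagonal $\nu_1,\dots,\nu_n,\nu_n^{-1},\dots,\nu_1^{-1}$. In particular $\omega(f_j,f_{-j})=1$ for $j>0$, and $\omega(f_i,f_j)=0$ for $i\ne-j$.
\end{lemma}

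\begin{proof}
Let $f_1$ be a unit eigenvector for $\nu_1$. The orthogonal complement $V$ of $f_1,f_{-1}$ is also their $\omega$-complement, and it is invariant under $v\mapsto J^T\bar v$. The space $\CC f_1\oplus V=\ker f_1^\flat$ is $S$-invariant. The compression of $S$ to $V$ is symplectic, and the last diagonal entry is $\nu_1^{-1}$. Now use induction.
\end{proof}

\subsection{The equations for the update}

The modifications of rank at most one have the form $(I+uu^\flat)S$, see \cite[Lem.~7.1]{mmrr}, and their relative size is $\|u\|^2$. Assume that $\lambda_1^{\pm1},\dots,\lambda_m^{\pm1}$ are $2m$ distinct numbers. By Lemma~\ref{lem:schur} we can place them in the central $2m\times2m$ diagonal block of $S$, which is symplectic. If $u$ lies in the span of the central $2m$ basis vectors, the update preserves the block triangular form and changes no other diagonal block. So we may assume $n=m$.

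Choose eigenvectors $x_j,y_j$ for $\lambda_j,\lambda_j^{-1}$ with $\omega(x_j,y_j)=1$. All other products of two different eigenvectors vanish, so these vectors form a symplectic basis. Write $u=\sum_j(a_jx_j+b_jy_j)$, and put $\ell_j=\lambda_j+\lambda_j^{-1}$, $\hat\ell_j=\mu_j+\mu_j^{-1}$ and $w=z+z^{-1}$. Then
\[
\frac{\det(zI-(I+uu^\flat)S)}{\det(zI-S)}
=1-u^\flat S(zI-S)^{-1}u
=1+\sum_{j=1}^m\frac{a_jb_j(\lambda_j-\lambda_j^{-1})}{w-\ell_j}.
\]
This has to equal $\prod_j(w-\hat\ell_j)/(w-\ell_j)$. Comparing residues, we find that $(I+uu^\flat)S$ is a modification if and only if
\begin{equation}\label{eq:r}
a_jb_j=r_j:=\frac{\ell_j-\hat\ell_j}{\lambda_j-\lambda_j^{-1}}
\prod_{i\le m,\;i\ne j}\frac{\ell_j-\hat\ell_i}{\ell_j-\ell_i},\qquad j=1,\dots,m.
\end{equation}

\subsection{A short solution}

The obvious solution $a_j=b_j=\sqrt{r_j}$ can be very long if the eigenvectors are ill-conditioned. We show that a short solution exists for every symplectic basis.

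\begin{lemma}\label{lem:cone}
Let $a_1,b_1,\dots,a_m,b_m$ be the coordinate functions of any symplectic basis of $\CC^{2m}$, and let $r\in\CC^m$. There is a vector $u$ with $a_j(u)b_j(u)=r_j$ for all $j$ and
\[
\|u\|^2\le C_m\|r\|_1,\qquad C_m=\pi(2m+3)4^{m-1}.
\]
\end{lemma}

\begin{proof}
By compactness it suffices to treat the case that all $r_j\ne0$. Consider the cone
\[
X=\{u:\ a_jb_j=sr_j\ \text{for all $j$ and some } s\neq0\}.
\]
It is a complex manifold of dimension $m+1$ with coordinates $s,a_1,\dots,a_m$. Let $B$ be the closed unit ball and $\sigma=\max_{X\cap B}|s|$. If $u$ attains this maximum, then $u/\sqrt s$ solves the equations and has squared norm at most $1/\sigma$. So we need a lower bound on $\sigma$.

\emph{A pointwise inequality.} On $X$ we have $b_j=sr_j/a_j$, and therefore
\[
\omega=\sum_jda_j\wedge db_j=\theta\wedge ds,\qquad \theta=\sum_jr_j\frac{da_j}{a_j}.
\]
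A tangent space $\mathcal T$ of $X$ has dimension $m+1$, so it meets its image under $v\mapsto J\bar v$ nontrivially. Hence $\mathcal T$ contains a unit vector $v$ together with $J\bar v$. These two vectors are orthonormal and $|\omega(v,J\bar v)|=1$. Measuring linear forms by their norm on $\mathcal T$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:point}
1\le\|\theta\|\,\|ds\|\le\sigma\,\|\theta\|\,\|ds/s\|\qquad\text{on }X\cap B.
\end{equation}

\emph{The volume of the cone.} Let $\beta_p$ be the volume of the unit ball in $\RR^p$. The $m-1$ quadrics $a_jb_j/r_j-a_1b_1/r_1$, $j\ge2$, have independent differentials on $X$. Their common zero set consists of $X$ and the set where all $a_jb_j$ vanish, which has dimension $m$. Every component of the zero set has dimension at least $m+1$, so the zero set is the closure of $X$, and its degree is $2^{m-1}$. The volume of a complex algebraic cone in $B$ is its degree times that of a linear subspace of the same dimension \cite{chirka}. Thus $X\cap B$ has volume
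\[
\mathcal V=2^{m-1}\beta_{2m+2}.
\]

\emph{Logarithmic derivatives.} Let $f$ be one of the linear forms $a_j,b_j$. It has no zero on $X$, and $\|df/f\|$ is the length of the real gradient of $\arg f$. This gradient does not vanish, because $X$ is a complex cone. By the coarea formula,
\[
\int_{X\cap B}\|df/f\|=\int_0^\pi\operatorname{vol}_{2m+1}(Y_\varphi\cap B)\,d\varphi,
\qquad Y_\varphi=\{u\in X:\operatorname{Im}(e^{-\imath\varphi}f(u))=0\}.
\]
The real manifold $Y_\varphi$ is invariant under multiplication by nonzero real numbers. By the spherical Crofton formula \cite{howard}, $\operatorname{vol}_{2m+1}(Y_\varphi\cap B)$ equals $\beta_{2m+1}$ times the mean number of real lines in which $Y_\varphi$ meets a random real subspace of codimension $2m$. For almost every subspace the intersection is transversal. The lines are then nondegenerate solutions of $2m-2$ real quadratic equations in a projective space of dimension $2m-2$. By B\'ezout's theorem there are at most $4^{m-1}$ of them. Hence
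\[
\int_{X\cap B}\|df/f\|\le \mathcal I:=\pi\,4^{m-1}\beta_{2m+1}.
\]

Since $ds/s=da_1/a_1+db_1/b_1$, the integrals of $\|ds/s\|$ and $\|\theta\|$ over $X\cap B$ are at most $2\mathcal I$ and $\mathcal I\|r\|_1$, respectively. Integrating the square root of \eqref{eq:point} and using the Cauchy--Schwarz inequality, we obtain $\mathcal V^2\le2\sigma\mathcal I^2\|r\|_1$. Finally,
\[
\Big(\frac{\beta_{2m+1}}{\beta_{2m+2}}\Big)^2=\frac{\Gamma(m+2)^2}{\pi\,\Gamma(m+\frac32)^2}\le\frac{2m+3}{2\pi},
\]
which yields $1/\sigma\le C_m\|r\|_1$.
\end{proof}

Conversely, let $S=\diag(\Lambda,\Lambda^{-1})$ with $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$. Then $a_j,b_j$ can be taken to be the entries of $u$, and \eqref{eq:r} forces $\|u\|^2\ge2\|r\|_1$. We have arrived at the following symplectic form of Brauer's theorem.

\begin{theorem}\label{thm:one}
Let $\lambda_1^{\pm1},\dots,\lambda_m^{\pm1}$ be $2m$ distinct nonzero numbers, let $\mu_1,\dots,\mu_m\neq0$, and define $r_j$ by \eqref{eq:r}.
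\begin{enumerate}
\item[$(i)$] Every symplectic matrix that has the $\lambda_j^{\pm1}$ among its eigenvalues has a modification of rank at most one with $\rel(\hat S)\le C_m\sum_j|r_j|$.
\item[$(ii)$] For $S=\diag(\Lambda,\Lambda^{-1})$, every modification of rank at most one has $\rel(\hat S)\ge2\sum_j|r_j|$.
\end{enumerate}
\end{theorem}

The eigenvalues in $(i)$ need not be simple. In contrast to \cite[Thm.~4]{salt}, there is no condition on their Segre characteristics.

\section{Bounds with an Absolute Constant}\label{sec:many}

The constant $C_m$ is exponential in $m$. With rank two, which Theorem~\ref{thm:salt} uses for a single pair, we obtain a bound with an absolute constant. The reason is an inequality related to Ball's complex plank theorem \cite{ball}. That theorem provides, for unit vectors $y_j$ and weights $\alpha_j>0$ with sum one, a unit vector $b$ with $|y_j^Hb|^2\ge\alpha_j$ for all $j$. Applied term by term, it gives \eqref{eq:plank} with $\sqrt m$ in place of $\pi/2$. We choose $b$ as in Ortega-Moreno's proof of Ball's theorem \cite{ortega}, but estimate the whole sum at once.

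\begin{lemma}\label{lem:plank}
Let $y_1,\dots,y_m$ be nonzero complex vectors of the same dimension, and let $\alpha_j>0$ have sum one. There is a unit vector $b$ with $y_j^Hb\neq0$ for all $j$ and
\begin{equation}\label{eq:plank}
\sum_{j=1}^m\alpha_j\frac{|y_j^Hv|}{|y_j^Hb|}\le\frac\pi2\|v\|\qquad\text{for all }v.
\end{equation}
\end{lemma}

\begin{proof}
Let $b$ maximize $\prod_j|y_j^Hb|^{\alpha_j}$ on the unit sphere. Take a unit vector $v$ and put $w_j=y_j^Hv/y_j^Hb$. By maximality and homogeneity,
\[
\sum_j\alpha_j\log|1+zw_j|\le\tfrac12\log\|b+zv\|^2\qquad(z\in\CC).
\]
Average over the circle $|z|=t$. Jensen's formula on the left and the concavity of the logarithm on the right give
\[
\sum_j\alpha_j\log^+(t|w_j|)\le\tfrac12\log(1+t^2).
\]
Now integrate against $t^{-2}\,dt$ over $(0,\infty)$. The left side becomes $\sum_j\alpha_j|w_j|$ and the right side becomes $\pi/2$.
\end{proof}

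Let $A\in\MM_m(\CC)$ have distinct eigenvalues $\lambda_j$ with spectral projectors $P_j=x_jy_j^H$. From
\[
\det(zI-A-bh^H)=\det(zI-A)\Big(1-\sum_j\frac{h^HP_jb}{z-\lambda_j}\Big)
\]
we see that $A+bh^H$ has the eigenvalues $\mu_1,\dots,\mu_m$ if and only if
\begin{equation}\label{eq:rho}
h^HP_jb=\rho_j:=(\mu_j-\lambda_j)\prod_{i\ne j}\frac{\lambda_j-\mu_i}{\lambda_j-\lambda_i}
\qquad\text{for all }j.
\end{equation}
Given arbitrary numbers $t_j$, apply Lemma~\ref{lem:plank} to the indices with $t_j\neq0$, using weights proportional to $|t_j|$. Put $h^H=\sum_{t_j\neq0}t_jy_j^H/(y_j^Hb)$. Then
\begin{equation}\label{eq:factor}
h^HP_jb=t_j\ \text{ for all }j,\qquad\|bh^H\|\le\frac\pi2\sum_j|t_j|.
\end{equation}
If $A$ is normal, then $\sum_j|h^HP_jb|\le\|b\|\|h\|$ for all $b,h$. This proves an unstructured result that is of independent interest.

\begin{theorem}\label{thm:unstructured}
Let $A\in\MM_m(\CC)$ have distinct eigenvalues. Any eigenvalues $\mu_1,\dots,\mu_m$ can be assigned to $A$ by an update of rank at most one and norm at most $\frac\pi2\sum_j|\rho_j|$. If $A$ is normal, every such update has norm at least $\sum_j|\rho_j|$.
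\end{theorem}

\begin{remark}
The vector $b$ in \eqref{eq:factor} depends on the numbers $t_j$ only through their moduli. Under this restriction $\pi/2$ is optimal. To see this, take $|t_j|=1/m$. The vector $b$ determines $h$, and the maximum of $\|h\|$ over the arguments of the $t_j$ is at least
\[
\Psi_\eta(y_1,\dots,y_m)=\min_{\|b\|\le1}\max_{\|v\|\le1}\frac1m\sum_j\frac{|y_j^Hv|}{|y_j^Hb|+\eta}
\qquad\text{for every }\eta>0.
\]
Let the $y_j$ become equidistributed on the unit sphere of $\CC^2\subset\CC^m$. For orthonormal $b,v\in\CC^2$, the quantity $s=|y^Hb|^2$ is uniformly distributed on $[0,1]$, and $|y^Hv|^2=1-s$. Letting first $m\to\infty$ and then $\eta\to0$, the lower limit of $\Psi_\eta$ is therefore at least $\int_0^1\sqrt{(1-s)/s}\,ds=\pi/2$. Since $\Psi_\eta$ is continuous, we may perturb the $y_j$ to a basis of $\CC^m$.
\end{remark}

For the symplectic version we divide the pairs into groups and spend rank two on each group.

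\begin{theorem}\label{thm:many}
Let $S$ be symplectic with eigenvalues $\lambda_1^{\pm1},\dots,\lambda_n^{\pm1}$, and let $\mu_1,\dots,\mu_m\ne0$. Partition $\{1,\dots,m\}$ into groups $K_1,\dots,K_p$ such that the $\lambda_j$ within each group are distinct. Define $\rho_j$ by \eqref{eq:rho}, with the product taken over the group of $j$. Then $S$ has a modification of rank at most $2p$ with
\[
\rel(\hat S)\le\frac\pi2\,\max_{l}\Bigg[\max\Big\{1,\prod_{j\in K_l}\Big|\frac{\lambda_j}{\mu_j}\Big|\Big\}\sum_{j\in K_l}\Big|\frac{\rho_j}{\lambda_j}\Big|\Bigg].
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:schur} with each group listed consecutively. Let $T$ be the restriction of $S$ to the span of $f_1,\dots,f_n$, and let $T_l$ be its diagonal block belonging to $K_l$. Use \eqref{eq:factor} for $T_l$ with $t_j=\rho_j/\lambda_j$, and put $G_l=I+b_lh_l^H$. By \eqref{eq:rho}, $G_lT_l=T_l+b_l(h_l^HT_l)$ has the eigenvalues $\mu_j$, $j\in K_l$. Moreover,
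\[
G_l^{-1}=I-\frac{b_lh_l^H}{\det G_l},\qquad\det G_l=\prod_{j\in K_l}\frac{\mu_j}{\lambda_j}.
\]
Let $G_0=G_1\oplus\dots\oplus G_p\oplus I$. Let $G$ act as $G_0$ on $f_1,\dots,f_n$ and as $G_0^{-T}$ on $f_{-1},\dots,f_{-n}$. Then $G$ is symplectic, and $G-I$ has the asserted rank and norm. The symplectic matrix $GS$ acts on the span of $f_1,\dots,f_n$ as $G_0T$, so its eigenvalues are those of $G_0T$ and their reciprocals.
\end{proof}

The next example shows that the dependence on the rank in Theorem~\ref{thm:many} cannot be improved.

\begin{example}
Let all $\lambda_j$ be unimodular, let $\lambda_1,\dots,\lambda_m$ be distinct, and put $\mu_j=(1+\delta)\lambda_j$ with $\delta>0$. Let $k=2p\le m$, where $p$ divides $m$. With groups of equal size, Theorem~\ref{thm:many} gives for \emph{every} $S$ with these eigenvalues
\[
\rank(\hat S-S)\le k,\qquad\rel(\hat S)\le(\pi+O(\delta))\,\frac{m\delta}{k}.
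\]
The term $O(\delta)$ depends only on $\lambda_1,\dots,\lambda_m$. Now let $S$ be unitary and let $\hat S$ be any modification of rank at most $k$. At most $k$ singular values of $\hat S$ exceed one, so Weyl's product inequality gives $(1+\delta)^m\le(1+\rel(\hat S))^k$. Hence $\rel(\hat S)\ge m\delta/k$.
\end{example}

\section{The Price of Retaining Condition Numbers}\label{sec:price}

From now on we move one simple pair $\lambda^{\pm1}$ to $\mu^{\pm1}$. We write $\kappa=\kappa(S,\lambda)$ and let $x_1,x_2$ be eigenvectors for $\lambda,\lambda^{-1}$. We assume that, for some $L\ge1$,
\begin{equation}\label{eq:H}
\begin{gathered}
\|S\|\le L,\qquad|\nu-\lambda|\ge L^{-1}\ \text{ for all }\nu\in\sigma(S)\setminus\{\lambda\},\\
L^{-1}\le|\mu|\le L,\qquad|\mu-\mu^{-1}|\ge L^{-1},\qquad\|(\mu I-S)^{-1}\|\le L.
\end{gathered}
\end{equation}
Passing to $S^\star=S^{-1}$ shows that $\|(\mu^{-1}I-S)^{-1}\|\le L^3$. Also, all eigenvalues other than $\lambda^{\pm1}$ have distance at least $L^{-3}$ from both $\lambda$ and $\lambda^{-1}$. The letters $c,C,\kappa_0$ denote positive constants that depend only on $L$ and on the rank $k$, and never on $n$. The assumptions do not restrict $\kappa$, as Section~\ref{sec:all} will show. By Theorem~\ref{thm:one}, there is a modification of rank one and bounded norm if nothing has to be retained.

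\subsection{The condition number of the pair}

We begin with a lower bound that holds for every $S$.

\begin{lemma}\label{lem:lower}
Assume \eqref{eq:H}. Every modification of rank at most $k$ satisfies
\[
\|\hat S-S\|\ge c\,\kappa(\hat S,\mu)^{1/k}.
\]
\end{lemma}

\begin{proof}
Put $E=\hat S-S$ and $R=(\mu I-S)^{-1}$, and let $\chi,\hat\chi$ be the characteristic polynomials of $S,\hat S$. The eigenvalue $\mu$ of $\hat S$ is simple, and $\mu I-\hat S=(\mu I-S)(I-RE)$. Its spectral projector is therefore
\[
\frac{\adj(\mu I-\hat S)}{\hat\chi'(\mu)}=\frac{\chi(\mu)}{\hat\chi'(\mu)}\adj(I-RE)\,R
=\frac{(\mu-\lambda)(\mu-\lambda^{-1})}{\mu-\mu^{-1}}\adj(I-RE)\,R .
\]
The norm of the adjugate is the product of all singular values but the smallest. At most $k$ singular values of $I-RE$ exceed one, so $\kappa(\hat S,\mu)\le C(1+L\|E\|)^k$. Since $I-RE$ is singular, we also have $L\|E\|\ge1$, and the claim follows.
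\end{proof}

This bound is attained, again for every $S$.

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:H} and let $k\ge2$. Among the modifications of rank at most $k$ with $\kappa(\hat S,\mu)=\kappa$,
\[
c\,\kappa^{1/k}\le\inf\|\hat S-S\|\le C\kappa^{1/k}.
\]
\end{theorem}

\begin{proof}
Only the upper bound remains to be shown. If $\kappa\le\kappa_0$, the matrix \eqref{eq:S1} will do, so let $\kappa$ be large. We build a chain of $k$ rank-one terms, each of which amplifies the condition number. Fix a basis as in Lemma~\ref{lem:schur} with $\nu_1=\lambda$. Scale the eigenvectors so that $x_1=f_1$ and the last coordinate of $x_2$ is one. Then $\kappa=\|x_2\|$ by \eqref{eq:kappa}. Put $\zeta=\mu^{-1}$. Diagonal blocks always refer to consecutive indices. They inherit from $S$ the bounds on the norm, the inverse and the resolvents at $\mu$ and $\zeta$.

\emph{Step 1: a large $\kappa$ provides many nonscalar blocks.} Let $T$ be the diagonal block on $f_2,\dots,f_n$. For a diagonal block $T'$ of $T$ put
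\[
\varrho(T')=\max\{1,\|(\lambda I-T')^{-1}\|,\|(\lambda^{-1}I-T')^{-1}\|\}.
\]
If $T'$ is split into two diagonal blocks $T_1',T_2'$, block inversion gives $\varrho(T')\le(L+2)\varrho(T_1')\varrho(T_2')$. For blocks of size one, $\varrho\le L^3$. The block of $S$ on $f_{-2},\dots,f_{-n}$ is $T^{-T}$, so back substitution for $x_2$ yields $\kappa\le C\varrho(T)^2$.

There is a constant $K\ge L^3$, depending only on $L$, such that $\varrho(T')>K$ implies
\begin{equation}\label{eq:active}
\min_{\nu\in\CC}\|T'-\nu I\|\ge c\qquad\text{and}\qquad\|T'-T'^{-1}\|\ge c .
\end{equation}
Indeed, if $T'$ is close to a scalar matrix, it is close to $\nu I$ with $\nu\in\sigma(T')$, and $\nu$ is separated from $\lambda^{\pm1}$. If $T'$ is close to $T'^{-1}$, then $(zI-T')(zI+T')$ is close to $(z^2-1)I$, and $|z^2-1|\ge L^{-2}$ for $z=\lambda^{\pm1}$. In both cases $\varrho(T')$ is bounded.

Cut off from $T$ the shortest leading block with $\varrho>K$, and repeat this as long as possible. Each block cut off has $\varrho\le(L+2)KL^3$, and the remainder has $\varrho\le K$. If fewer than $k$ blocks are obtained, then $\varrho(T)$ and hence $\kappa$ are bounded. For $\kappa>\kappa_0$ we therefore have at least $k$ consecutive blocks with property \eqref{eq:active}. This property passes to every diagonal block of $S$ that contains one of them.

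We can thus group the basis vectors consecutively as
\[
\CC^{2n}=V_0\oplus V_1\oplus\dots\oplus V_k,\qquad V_0=\CC f_1,\quad V_k=\CC f_{-1},
\]
such that $V_{k-i}$ is the mirror image of $V_i$ under $f_j\mapsto f_{-j}$, and the diagonal block $S_i$ on $V_i$ satisfies \eqref{eq:active} for $1\le i\le k/2$. Note that $\omega(V_i,V_j)=0$ unless $i+j=k$.

\emph{Step 2: the links of the chain.} We claim that there are vectors $u_i\in V_{i-1}$, $i=1,\dots,k$, of norm at most $2$, such that $u_1=f_1$, all products $\omega(u_i,u_j)$ vanish, and
\[
\gamma_i:=\omega\big(u_{k+1-i},\,S_i(\zeta I-S_i)^{-1}u_{i+1}\big)
\qquad\text{satisfies}\qquad|\gamma_i|\ge c\quad(1\le i\le k-1).
\]
For $1\le i<k/2$ write $a=u_{i+1}\in V_i$ and $b=u_{k+1-i}\in V_{k-i}$. The conditions $\omega(b,a)=0$ are the only orthogonality relations that are not automatic. Given them, and using $\omega(S_ia',S_{k-i}b')=\omega(a',b')$ on $V_i\times V_{k-i}$, we get
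\[
\gamma_i=\zeta\,\omega\big(b,(\zeta I-S_i)^{-1}a\big),\qquad
\gamma_{k-i}=\mu\,\omega\big(b,(\mu I-S_i)^{-1}a\big).
\]
In mirrored coordinates, $\omega(b,a)=-b^Ta$. By \eqref{eq:active}, both resolvents have distance at least $c$ from the scalar matrices. We use the identity
\[
\min_\nu\|M-\nu I\|=\max\{|b^TMa|:\ \|a\|=\|b\|=1,\ b^Ta=0\},
\]
see \cite{bhatia}. Every such pair has the form $b=Za$ with $Z=ba^H-\bar ab^T$. Conversely, $b=Za$ satisfies $b^Ta=0$ for every skew-symmetric $Z$. So $\gamma_i$ and $\gamma_{k-i}$ are bounded cubic polynomials on the convex set $\{(a,Z):\|a\|\le1,\ \|Z\|\le2,\ Z^T=-Z\}$, and each reaches modulus $c$ at some point. Restrict both to the segment joining these two points. By compactness, the maximum norm of a product of two cubics on $[0,1]$ is at least an absolute constant times the product of their maximum norms. Hence both are bounded below at a common point.

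If $k$ is even, the index $i=k/2$ remains. With $u=u_{i+1}$ and $R=(\zeta I-S_i)^{-1}$ we have $\gamma_i=\frac\zeta2\,\omega(u,(R-R^\star)u)$. This is a symmetric form in $u$, so its maximum modulus on the unit sphere is $\frac{|\zeta|}2\|R-R^\star\|$. The latter is at least $c$ by \eqref{eq:active}, since
\[
R-R^\star=(\zeta I-S_i)^{-1}(S_i-S_i^{-1})(\zeta I-S_i^{-1})^{-1}.
\]

\emph{Step 3: the modification.} Let $D=\diag(\mu/\lambda,1,\dots,1,\lambda/\mu)$ in our basis. For $s,t\in\CC$ put $t_1=t_k=s$ and $t_i=t$ for $1<i<k$, and define
\begin{equation}\label{eq:chain}
N=\sum_{i=1}^kt_i\,u_iu_{k+1-i}^\flat,\qquad\hat S_{s,t}=(I+N)DS.
\end{equation}
We have $N^\star=-N$ and $N^2=0$. The $i$th term of $N$ maps $V_i$ to $V_{i-1}$ and annihilates the other $V_j$. Hence $\hat S_{s,t}$ is symplectic and block upper triangular, with diagonal blocks $\mu,S_1,\dots,S_{k-1},\zeta$. So it is a modification, and $\|\hat S_{s,t}-S\|\le C(1+|s|+|t|)$. Its rank is at most $k$, because $(I+N)D-I$ is the sum of a matrix supported on the first row, one supported on the last column, and $k-2$ terms of rank one.

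Let $v=v_0+\dots+v_k$ with $v_i\in V_i$ and $v_k=f_{-1}$ be the eigenvector of $\hat S_{s,t}$ for $\zeta$. By \eqref{eq:kappa}, $\kappa(\hat S_{s,t},\mu)=\|v\|$. Writing $S'=DS$ and $S_0=\mu$, back substitution gives
\[
v_{i-1}=(\zeta I-S_{i-1})^{-1}\Big(\sum_{l\ge i}S'_{i-1,l}v_l+t_iu_i\,\omega\Big(u_{k+1-i},\sum_{l\ge i}S'_{i,l}v_l\Big)\Big).
\]
At $s=t=0$ this shows $\|v\|\le C$. By descending induction, $v_i$ is for $i<k$ a polynomial in $s,t$ of total degree $k-i$, whose part of highest degree is
\begin{equation}\label{eq:lead}
t_{i+1}\cdots t_k\;\zeta\,\gamma_{i+1}\cdots\gamma_{k-1}\,(\zeta I-S_i)^{-1}u_{i+1}.
\end{equation}
The coefficient of this monomial has norm at least $c$. Take $i=0$ and $s=t$. By Cauchy's estimate, $\|v\|\ge c\tau^k$ at some point of each circle $|t|=\tau$. By the intermediate value theorem there is a $t$ with $|t|\le C\kappa^{1/k}$ and $\|v\|=\kappa$.
\end{proof}

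In particular, without raising the rank above two, the norm of order $\kappa$ of the update \eqref{eq:S1} can be reduced to the order $\sqrt\kappa$ while the pair keeps its condition number.

\subsection{The eigenvectors of the pair}

The matrix \eqref{eq:S1} has the stronger property
\begin{equation}\label{eq:keep}
\hat Sx_1=\mu x_1,\qquad\hat Sx_2=\mu^{-1}x_2 .
\end{equation}
At rank two this forces the order $\kappa$. For large ranks it costs little more than retaining the condition number.

\begin{theorem}\label{thm:vectors}
Assume \eqref{eq:H}, and let $e_k$ be the infimum of $\|\hat S-S\|$ over the modifications of rank at most $k$ that satisfy \eqref{eq:keep}. Then the following hold:
\begin{enumerate}
\item[$(i)$] $c\kappa\le e_2\le C\kappa$.
\item[$(ii)$] $c\kappa^{1/k}\le e_k\le C\kappa^{1/(k-6)}$ for $k\ge7$.
\item[$(iii)$] Without a restriction on the rank, \eqref{eq:keep} can be achieved with $\rel(\hat S)\le e^{C|\log(\mu/\lambda)|}-1$, where $C$ depends only on $L$.
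\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ The range of $G-I$, where $G=\hat SS^{-1}$, is spanned by $x_1,x_2$. A symplectic $G$ fixes the $\omega$-complement of this range pointwise. Hence $\hat S=\hat S_1$. The claim follows from \eqref{eq:S1} and
\[
(S-\lambda^{-1}I)(\hat S_1-S)=(\lambda-\lambda^{-1})(\mu-\lambda)P_\lambda .
\]

$(ii)$ The lower bound follows from \eqref{eq:kappa} and Lemma~\ref{lem:lower}. For the upper bound we may again assume that $\kappa$ is large. Use \eqref{eq:chain} with $k'=k-4\ge3$ in place of $k$. Let $V'$ be the orthogonal complement of $f_1,f_{-1}$, and write
\[
x_2=\xi f_1+x'+f_{-1},\qquad v=\eta f_1+v'+f_{-1},\qquad x',v'\in V'.
\]
For $|s|\le1$, the first rows of $S$ and $\hat S_{s,t}$ are bounded independently of $t$. The eigenvector equations therefore give $|\xi|\le C(1+\|x'\|)$ and $|\eta|\le C(1+\|v'\|)$. In particular $c\kappa\le\|x'\|\le\kappa$. By \eqref{eq:lead} with $i=1$, the coefficient of $st^{k'-2}$ in $v'$ has norm at least $c$. Cauchy's estimate and the intermediate value theorem provide $|s|\le1$ and $|t|\le C\kappa^{1/(k-6)}$ with $\|v'\|=\|x'\|$.

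It remains to carry $v$ to $x_2$ by a bounded symplectic matrix that fixes $f_1$. Choose $w\in V'$ with $\|w\|\le C$ and $\omega(w,v')=\xi-\eta$. The symplectic matrix $F_1=I+f_1w^\flat+wf_1^\flat$ maps $v$ to $\xi f_1+p+f_{-1}$, where $p=v'+w$ has norm of order $\kappa$. Choose $q\in V'$ with $\|q\|=\kappa$ and $|\omega(q,p)|,|\omega(q,x')|\ge c\kappa^2$. The bounded symplectic matrix
\[
I+\frac{(q-p)(q-p)^\flat}{\omega(q,p)}
\]
maps $p$ to $q$, and a second one of the same kind maps $q$ to $x'$. Let $F_2$ be their product, and put $F=F_2F_1$.

Then $\hat S=F\hat S_{s,t}F^{-1}$ satisfies \eqref{eq:keep}, and $\|\hat S-S\|\le C\kappa^{1/(k-6)}$. Both $S$ and $\hat S$ are block upper triangular with respect to $\CC f_1\oplus V'\oplus\CC f_{-1}$. Their middle blocks differ by rank at most $(k'-2)+2\rank(F_2-I)\le k-2$. The first row and the last column add at most two to the rank.

$(iii)$ The matrix $W=S+S^{-1}-(\lambda+\lambda^{-1})I$ is upper triangular in our basis. It satisfies $W^\star=W$ and $Wx_1=Wx_2=0$. Let $\Delta$ be diagonal with $\Delta f_{\pm1}=0$ and
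\[
\Delta f_{\pm j}=\pm\frac{\nu_j-\nu_j^{-1}}{(\nu_j+\nu_j^{-1}-\lambda-\lambda^{-1})^2}\,f_{\pm j}\qquad(j\ge2).
\]
By \eqref{eq:H}, $\|\Delta\|\le C$. The matrix
\[
H=\frac{S-S^{-1}-W\Delta W}{\lambda-\lambda^{-1}}
\]
is bounded and upper triangular with diagonal $1,0,\dots,0,-1$. Moreover $H^\star=-H$, $Hx_1=x_1$ and $Hx_2=-x_2$. Take $\hat S=\exp(\log(\mu/\lambda)H)\,S$.
\end{proof}

\subsection{All condition numbers}\label{sec:all}

Finally we ask for the full conclusion of Theorem~\ref{thm:salt} on condition numbers. Here neither a higher rank nor giving up the symplectic structure helps.

\begin{theorem}\label{thm:all}
Let $1<\lambda<\mu$ be real, let $d=(\mu+\mu^{-1})-(\lambda+\lambda^{-1})$, and let $\varepsilon>0$. There are a number $L$ and symplectic matrices $S$ with simple eigenvalues that satisfy \eqref{eq:H}, have arbitrarily large $\kappa$, and have the following property. Let $\hat S$ be any matrix with the modified spectrum such that $\kappa(\hat S,\mu)\ge\kappa$ and $\kappa(\hat S,\nu)\le\kappa(S,\nu)$ for all unchanged eigenvalues $\nu$. Then
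\[
\|\hat S-S\|\ge(d-\varepsilon)\kappa,\qquad\text{whereas}\qquad\|\hat S_1-S\|=(\mu-\lambda)\kappa .
\]
\end{theorem}

\begin{proof}
Fix $0<\rho<1$ with $2\rho<\min\{\lambda-1,\mu-\lambda\}$. Let $M$ be the companion matrix of $\psi(z)=z(z^q-\rho^q)$, so that $\|M\|\le2$. For a root $z$ of $\psi$, a right eigenvector is $(1,z,\dots,z^q)^T$. A left eigenvector is given by the coefficients of $\psi(w)/(w-z)$, and the product of the two is $\psi'(z)$. Hence
\[
\kappa(M,0)\ge\rho^{-q},\qquad\kappa(M,z)\le\frac{\rho^{-q}}{q(1-\rho^2)}\quad\text{for the $q$ roots }z\ne0 .
\]
Put $A=\lambda I+\rho M$ and $S=\diag(A,A^{-T})$. Then \eqref{eq:H} holds with $L$ independent of $q$, and $\kappa=\kappa(M,0)\to\infty$ as $q\to\infty$. The value of $\|\hat S_1-S\|$ can be read off from \eqref{eq:S1}.

The unchanged eigenvalues form two clusters, within distance $\rho^2$ of $\lambda$ and of $\lambda^{-1}$. In each cluster the condition numbers add up to at most $\kappa/(1-\rho^2)$. In terms of the spectral projectors of $\hat S$,
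\[
\hat S-\mu^{-1}I=(\mu-\mu^{-1})\hat P_\mu+\sum_{\nu\ \text{unchanged}}(\nu-\mu^{-1})\hat P_\nu .
\]
The triangle inequality gives
\[
\|\hat S-\mu^{-1}I\|\ge\kappa\Big(\mu-\mu^{-1}-\frac{\lambda+\lambda^{-1}-2\mu^{-1}+2\rho^2}{1-\rho^2}\Big).
\]
The bracket tends to $d$ as $\rho\to0$, and $\|S-\mu^{-1}I\|\le2\mu$. Now choose $\rho$ small and then $q$ large.
\end{proof}

Since $d/(\mu-\lambda)=1-(\lambda\mu)^{-1}$, Saltenberger's update is nearly optimal for these matrices when $\lambda\mu$ is large.

\section{Symplectic Matrix Pencils}\label{sec:pencils}

A pencil $A-zB$ is symplectic if $AJA^T=BJB^T$. If $A$ and $B$ are nonsingular, then $S=B^{-1}A$ is a symplectic matrix with the same eigenvalues. Theorems~\ref{thm:one} and~\ref{thm:many} provide $\hat S=GS$ with $G$ symplectic. The pencil $AG-zB$ is again symplectic, and its eigenvalues are those of $SG$, hence those of $\hat S$. This gives the following result. Unlike the bound in \cite[Sec.~6]{salt}, it does not involve the condition number of $B$.

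\begin{corollary}
Let $A-zB$ be a symplectic pencil with $A,B$ nonsingular, whose eigenvalues satisfy the assumptions of Theorem~\ref{thm:one}\,$(i)$ or Theorem~\ref{thm:many}. Then there is a symplectic pencil $\hat A-zB$ with the modified eigenvalues such that $\rank(\hat A-A)$ and $\|\hat A-A\|/\|A\|$ obey the bounds of that theorem for the rank and the relative size.
\end{corollary}

\section{Summary}

Pairs of distinct eigenvalues of a complex symplectic matrix can be moved simultaneously by a symplectic update of rank one, at a relative cost that depends only on the old and new eigenvalues. Condition numbers enter when they have to be retained. Under the assumptions \eqref{eq:H}, retaining that of the moved pair costs the order $\kappa^{1/k}$ at rank $k\ge2$, and retaining all of them can cost the order $\kappa$ at every rank.

Three gaps remain. We do not know whether $C_m$ in Theorem~\ref{thm:one} can be replaced by an absolute constant. The best constant in Theorem~\ref{thm:unstructured} is only shown to lie between $1$ and $\pi/2$. The exponent in Theorem~\ref{thm:vectors}\,$(ii)$ is only determined up to a bounded shift of $k$.

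\begin{thebibliography}{99}\small
\bibitem{ball} K.~Ball, The complex plank problem, \emph{Bull. London Math. Soc.} 33 (2001), 433--442.
\bibitem{bhatia} R.~Bhatia and P.~\v Semrl, Orthogonality of matrices and some distance problems, \emph{Linear Algebra Appl.} 287 (1999), 77--85.
\bibitem{brauer} A.~Brauer, Limits for the characteristic roots of a matrix IV, \emph{Duke Math. J.} 19 (1952), 75--91.
\bibitem{chirka} E.~M.~Chirka, \emph{Complex Analytic Sets}, Kluwer, 1989.
\bibitem{ganai} T.~Ganai and B.~Adhikari, Preserving spectral properties of structured matrices under structured perturbations, arXiv:2006.09434.
\bibitem{howard} R.~Howard, The kinematic formula in Riemannian homogeneous spaces, \emph{Mem. Amer. Math. Soc.} 106 (1993).
\bibitem{knv} J.~Kautsky, N.~K.~Nichols and P.~Van Dooren, Robust pole assignment in linear state feedback, \emph{Int. J. Control} 41 (1985), 1129--1155.
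\bibitem{krupnik} M.~Krupnik, Changing the spectrum of an operator by perturbation, \emph{Linear Algebra Appl.} 167 (1992), 113--118.
\bibitem{mehl} C.~Mehl, Low-rank perturbation of symplectic matrices, arXiv:2610.20646.
\bibitem{mmrr} C.~Mehl, V.~Mehrmann, A.~C.~M.~Ran and L.~Rodman, Eigenvalue perturbation theory of symplectic, orthogonal, and unitary matrices under generic structured rank one perturbations, \emph{BIT} 54 (2014), 219--255.
\bibitem{merzel} J.~L.~Merzel, J.~Min\'a\v c, T.~T.~Nguyen and F.~W.~Pasini, Spectral perturbation by rank $m$ matrices, arXiv:2306.10253.
\bibitem{ortega} O.~Ortega-Moreno, The complex plank problem, revisited, \emph{Discrete Comput. Geom.} 71 (2024).
\bibitem{perfect} H.~Perfect, Methods of constructing certain stochastic matrices II, \emph{Duke Math. J.} 22 (1955), 305--311.
\bibitem{salt} P.~Saltenberger, Structure-preserving eigenvalue modification of symplectic matrices and matrix pencils, arXiv:2301.13548.
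\bibitem{varga} A.~Varga, A Schur method for pole assignment, \emph{IEEE Trans. Automat. Control} 26 (1981), 517--519.
\end{thebibliography}

\end{document}
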